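# Discrete approximations to optimization of nonconvex neutral inclusions with time-varying or state-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Euler approximations of Bolza problems for bounded Lipschitzian neutral inclusions that may be nonlinear in the delayed velocities. Two classes of nonvanishing delays are treated: finitely many continuous time-varying delays with nonsingular delayed arguments, and, for inclusions Lipschitzian in time, one smooth state-dependent delay with a uniformly increasing delayed argument. The meshes are fitted to the delays, and no convexity is assumed. With suitable constraint tolerances, solutions of the penalized discrete problems converge in $W^{1,2}$ to a given minimizer, for every penalty weight, if and only if the optimal value is stable under small enlargements of the constraints. This always holds for a global minimizer with a free right endpoint. For the second class of delays we obtain first-order estimates when the costs are Lipschitzian and the initial velocity has bounded variation. Examples show that uniform meshes can fail, and that with two delays, one of them state-dependent, every mesh can fail.

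*Keywords:* Neutral differential inclusions; State-dependent delay; Euler scheme; Strong convergence; Error estimates

## 1. Introduction

Let $K\subset\mathbb R^n$ be compact and convex, let $X_0\subset\mathbb R^n$ be compact, and let $c:[-r,0]\to\mathbb R^n$ be an initial function. By an *arc* we mean a function $x:[-r,b]\to\mathbb R^n$ that equals $c$ on $[-r,0)$ and is absolutely continuous on $[0,b]$, with $x(0)\in X_0$ and $\dot x(t)\in K$ a.e. on $[0,b]$. A jump at $0$ is allowed. Given delays $\tau_i:\mathbb R^n\times[0,\infty)\to[\tau_*,r]$, $i=1,\dots,d$, with $\tau_*>0$, put $\theta_i(x,t)=t-\tau_i(x,t)$ and

$$\xi_x(t)=\big(x(t),\,x(\theta_1),\dots,x(\theta_d),\,\dot x(\theta_1),\dots,\dot x(\theta_d)\big),\qquad \theta_i=\theta_i(x(t),t).$$

Problem $(P)$ is to

$$\text{minimize } J[x]=\varphi(x(0),x(b))+\int_0^b f(\xi_x(t),\dot x(t),t)\,dt \tag{1.1}$$

over the *trajectories*, that is, the arcs satisfying

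$$\dot x(t)\in F(\xi_x(t),t)\quad\text{a.e. on }[0,b], \tag{1.2}$$

subject to

$$(x(0),x(b))\in\Omega, \tag{1.3}$$

where $\Omega$ is closed.

Mordukhovich [7] proved strong convergence of discrete optimal solutions for ordinary differential inclusions. His method was extended to neutral and differential-algebraic systems with a constant delay in [10,11]; see also [8]. The recent paper [9] admits a time-varying delay in a sweeping process, but only in the state.

The closest result to ours is Theorem 4.1 of Wang [15], which concerns

$$\dot x(t)-A(t)\dot x(t-\tau)\in F_0(x(t),x(t-\tau),t)$$

with one constant delay. It requires $f$ to be convex in the velocities and the problem to be stable with respect to relaxation. Our main result, Theorem 4.1, improves it in three ways.

- It allows several time-varying delays or one state-dependent delay, as specified in (A3) below.
- The neutral term may be nonlinear, and $f$ need not be convex.
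- Relaxation stability is replaced by a weaker condition, which is necessary as well as sufficient.

Theorem 4.2 adds error estimates under (A4). We know of no earlier convergence theorem for Euler approximations of $(P)$ with a state-dependent delay in the velocity.

The proof in [15] passes to a weak limit and convexifies. For nonlinearly coupled delayed velocities the right relaxation is much less simple; compare [12]. We avoid relaxation by correcting each discrete trajectory to an exact one, using Filippov's iteration [6]. For state-dependent delays, whose study in neutral equations goes back to Driver [5], we first make a change of time of the kind used by Brunner and Maset [3]. The corresponding mesh is a version of the constrained meshes in [2]. First-order estimates for inclusions without delay are due to Dontchev and Farkhi [4] in the convex case and to Sandberg [13,14] in the nonconvex case. Ours rest on a theorem of Bárány and Grinberg [1].

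The data are taken to be defined for all $t\ge0$. We write haus for the Hausdorff distance, and $|\xi|$ for the sum of the Euclidean norms of the blocks of $\xi$. The standing assumptions are as follows.

**(A1)** The sets $F(\xi,t)\subset K$ are nonempty and closed, and $F$ is Lipschitzian in $\xi$ with constant $\ell>0$. The function $c$ is Lipschitzian.

**(A2)** The function $\varphi$ is continuous. On bounded sets, $f$ is bounded and is uniformly continuous in $(\xi,v)$, uniformly in $t$. At a.e. $t$, the maps $F(\xi,\cdot)$ and $f(\xi,v,\cdot)$ are continuous, uniformly for $(\xi,v)$ in bounded sets.

**(A3)** One of the following holds.

- *Case I.* The delays $\tau_i=\tau_i(t)$ are continuous, and preimages of null sets under each $\theta_i$ are null.
- *Case II.* There is one delay $\tau$, with a bounded Lipschitzian gradient. The map $F$ is Lipschitzian in $t$ as well, with constant $\ell$. For some $\kappa>0$,
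$$g(x,v,t):=\partial_t\theta(x,t)+\langle\nabla_x\theta(x,t),v\rangle\ge\kappa\qquad(x\in\mathbb R^n,\ v\in K,\ t\ge0).$$

Case I requires neither monotonicity nor commensurability. Its condition on null sets is what gives a meaning to $\dot x(\theta_i(t))$. The next assumption is used only for error estimates.

**(A4)** Case II holds, $f$ and $\varphi$ are Lipschitzian in all variables on bounded sets, and $\dot c$ has bounded variation.

We now construct the approximations. For increasing nodes $t_j$ with $t_0=0$, the Euler scheme is

$$x_0\in X_0,\qquad x_{j+1}=x_j+(t_{j+1}-t_j)v_j,\qquad v_j\in F(\xi_j,t_j)\quad(j\ge0). \tag{1.4}$$

It is run until the nodes reach or pass $b$. The arc $z$ that is affine between the points $(t_j,x_j)$ is called a *discrete trajectory*. For $k<0$, let $v_k$ be the mean of $\dot c$ over the cell $[t_k,t_{k+1})$. The vector $\xi_j$ is $\xi_z(t_j)$, with the $i$th delayed velocity read as the $v_k$ of the cell containing $\theta_i(x_j,t_j)$. Since $k<j$, it is known before $v_j$ is chosen. The discrete cost is

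$$J_N[z]=\varphi(z(0),z(b))+\sum_{0\le t_j<b}\big(\min\{t_{j+1},b\}-t_j\big)f(\xi_j,v_j,t_j), \tag{1.5}$$

where $N$ indexes the mesh.

*Meshes in Case I.* The $N$th mesh is a prescribed partition of $[-r,b]$ with largest step $h_N$. Let $B_N$ be the set of $t\in[t_j,t_{j+1})$, $j\ge0$, such that $\theta_i(t)$ and $\theta_i(t_j)$ lie in different cells for some $i$. We require that $h_N\to0$ and that the measure $|B_N|$ tend to $0$.

Such meshes always exist. Partition $[-r,0]$ with step at most $1/N$, cut $[0,b]$ into a fixed number of blocks shorter than $\tau_*$, and treat the blocks in order. On the current block, the $\theta_i$ take values in the part already partitioned, whose nodes form a finite set $Z$. If the block is given step $h$, then each of its points in $B_N$ satisfies

$$\operatorname{dist}(\theta_i(t),Z)\le\max\{|\theta_i(t')-\theta_i(t'')|:t',t''\in[0,b],\ |t'-t''|\le h\}$$

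for some $i$. As $h\downarrow0$, the sets so described decrease to a subset of the null set $\bigcup_i\theta_i^{-1}(Z)$. We choose $h\le1/N$ so that their measure is at most $1/N$.

*Meshes in Case II.* Here the nodes are computed together with the trajectory:

$$t_j=\frac jN\,\tau(x_0,0)\quad(-N\le j\le0),\qquad \theta(x_j,t_j)=t_{j-N}\quad(j\ge0). \tag{1.6}$$

Once $v_j$ is chosen, $t_{j+1}$ is the root of the scalar equation $\theta(x_j+(t-t_j)v_j,t)=t_{j+1-N}$. There is exactly one root $t>t_j$, because the left side has derivative at least $\kappa$.

For one constant delay, (1.6) is the uniform mesh of step $\tau/N$, and this mesh has $B_N=\emptyset$. If also $A$ is constant and there is no jump at $0$, then (1.4) is the scheme of [15], apart from the length of the last step.

For variable $A$, the scheme printed in [15] takes differences of $x(t)-A(t)x(t-\tau)$ and is inconsistent with the inclusion. For example, let $A(t)=t$, $\tau=b=1$, $c\equiv1$, $x(0)=1$ and $F_0=\{0\}$. The only trajectory is $x\equiv1$, but that scheme gives $x_j=1+t_j$. We therefore read the results of [15] with the scheme (1.4).

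## 2. Convergence of discrete trajectories

This section shows that trajectories and discrete trajectories approximate each other, together with their costs. Below, $M$ bounds both $K$ and $|\dot c|$, and $\|\cdot\|_\infty$ is the maximum norm on $[0,b]$. Constants $C$ depend on the data only, and not on $N$, the initial point, or the arcs.

**Theorem 2.1.** *Assume (A1)–(A3), with the meshes of Section 1.*

*(a) For every trajectory $x$ there are discrete trajectories $z^N$ with $z^N(0)=x(0)$ such that $\|z^N-x\|_\infty\to0$, $\dot z^N\to\dot x$ in $L^2[0,b]$, and $J_N[z^N]\to J[x]$.*

*(b) There are positive numbers $\gamma_N\to0$ such that every discrete trajectory $z$ on the $N$th mesh admits a trajectory $x$ with*

$$x(0)=z(0),\qquad \|z-x\|_\infty+|J_N[z]-J[x]|\le\gamma_N. \tag{2.1}$$

*(c) Under (A4), part (b) holds with $\gamma_N=C/N$. Moreover, every trajectory $x$ admits, for every $N$, a discrete trajectory $z$ satisfying (2.1). If $\dot x$ has bounded variation on $[0,b]$, then $z$ can be chosen so that also*

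$$\int_0^b|\dot z-\dot x|\,dt\le \frac CN(1+\operatorname{Var}\dot x).$$

In Case II the map $x\mapsto v(\theta(x,t))$ need not be continuous for a measurable velocity $v$, so a direct Gronwall argument is unavailable. We therefore pass to a time variable in which the delayed argument does not depend on the state.

Put $m=b$ in Case I, and let $m\ge b/\tau_*$ be an integer in Case II. Let $\mathcal U$ be the set of measurable functions $u:[0,m]\to K$. Fix $x_0\in X_0$. To each $u\in\mathcal U$ we attach a clock $T_u$, its rate $p_u$, and a state $X_u$, with

$$T_u'=p_u,\qquad X_u'=p_uu,\qquad T_u(0)=0,\qquad X_u(0)=x_0 .$$

In Case I we take $p_u=1$, $T_u(s)=s$ on $[-r,b]$, $\sigma_i=\theta_i$ and $s_j=t_j$.

In Case II we take $\sigma_1(s)=s-1$ and $s_j=j/N$. With $\tau_0=\tau(x_0,0)$, we put $T_u(s)=\tau_0s$ and $p_u=\tau_0$ on $[-1,0)$. On $[0,m)$ we require $p_u(s)=p_u(s-1)/g(X_u(s),u(s),T_u(s))$, that is,

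$$p_u(s)=\tau_0\prod_{k=0}^{\lfloor s\rfloor}g\big(X_u(s-k),u(s-k),T_u(s-k)\big)^{-1}. \tag{2.2}$$

The function $g$ is Lipschitzian and lies between positive constants. Thus on each unit interval we have a Lipschitzian Carathéodory equation for $(T_u,X_u)$, with a unique solution. Also $1/\Lambda\le p_u\le\Lambda$ for a constant $\Lambda\geq1$. Since $\frac d{ds}\theta(X_u,T_u)=p_u(s-1)$ and $\theta(x_0,0)=T_u(-1)$, we obtain

$$\theta(X_u(s),T_u(s))=T_u(s-1). \tag{2.3}$$

In particular $T_u(m)\ge m\tau_*\ge b$.

In both cases, $x_u=X_u\circ T_u^{-1}$ is $M$-Lipschitzian on $[0,T_u(m)]$ and satisfies $\dot x_u\circ T_u=u$. Its restriction to $[0,b]$ defines an arc, also denoted by $x_u$.

Every arc $x$ starting at $x_0$ arises in this way. In Case II, continue $x$ beyond $b$ with a constant velocity in $K$. Then $t\mapsto\theta(x(t),t)$ is increasing and bi-Lipschitzian. Hence $\theta(x(T(s)),T(s))=T(s-1)$ defines $T$ recursively, and $u=\dot x\circ T$ has the required property.

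For $s<0$ put $X_u=c\circ T_u$ and $u=\dot c\circ T_u$. Define

$$\Xi_u(s)=\big(X_u(s),(X_u(\sigma_i(s)))_i,(u(\sigma_i(s)))_i\big)=\xi_{x_u}(T_u(s)),$$

$$F_u=F(\Xi_u,T_u),\qquad L_u=f(\Xi_u,u,T_u),\qquad \rho_u=\operatorname{dist}(u,F_u),\qquad b_u=T_u^{-1}(b).$$

Then

$$J[x_u]=\varphi(x_0,x_u(b))+\int_0^{b_u}p_uL_u\,ds. \tag{2.4}$$

We call $u$ a *solution* if $\rho_u=0$ a.e. on $[0,m]$. In that case $x_u$ is a trajectory.

A *step function* is a $u\in\mathcal U$ with a constant value $v_j$ on each $[s_j,s_{j+1})$. Then $x_u$ is a polygon with nodes $t_j=T_u(s_j)$. In Case II these nodes satisfy (1.6), by (2.3), and the steps are at most $h_N:=\Lambda/N$. On $[s_j,s_{j+1})$ put $F_u^N=F(\xi_j,t_j)$ and $L_u^N=f(\xi_j,v_j,t_j)$. The cost $J_N[x_u]$ is given by (2.4) with $L_u^N$ in place of $L_u$.

We call a step function a *discrete solution* if $u(s)\in F_u^N(s)$ on $[0,m)$. Since (1.4) can always be continued, the discrete trajectories are exactly the arcs $x_u$ given by discrete solutions.

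All arguments of $F$ and $f$ above lie in a fixed bounded set. Let $\mu(t,\epsilon)$ be the supremum of

$$\operatorname{haus}(F(\xi,t'),F(\xi,t''))+|f(\xi,v,t')-f(\xi,v,t'')|$$

over such arguments with $|t'-t|<\epsilon$ and $|t''-t|<\epsilon$. This function is bounded and lower semicontinuous in $t$. By (A2), dominated convergence and the lower bound for $p_u$,

$$\int_0^m\mu(T_u(s),\epsilon)\,ds\to0\quad\text{as }\epsilon\downarrow0,\text{ uniformly in }x_0\text{ and }u. \tag{2.5}$$

**Lemma 2.2.** *There is an integrable weight $W\ge1$ on $[0,m]$, bounded in Case II, for which the norm $\|\phi\|=\int_0^mW|\phi|\,ds$ has the following properties. For all $x_0\in X_0$ and $u,w\in\mathcal U$,*

$$\|\operatorname{haus}(F_u,F_w)\|\le\tfrac12\|u-w\|, \tag{2.6}$$

$$\max|T_u-T_w|+\|x_u-x_w\|_\infty\le C\|u-w\|,\qquad |J[x_u]-J[x_w]|\le\omega(\|u-w\|). \tag{2.7}$$

*Here $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega(\epsilon)=C\epsilon$ under (A4).*

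**Proof.** Put $D=|u-w|$ and $e=|T_u-T_w|+|X_u-X_w|$. Both vanish for $s<0$. In Case II, (2.2) gives

$$|p_u-p_w|(s)\le C\sum_{k=0}^{\lfloor s\rfloor}(e+D)(s-k),$$

and hence $e(s)\le C\int_0^s(e+D)$. By Gronwall's inequality,

$$e(s)+\int_0^s|p_u-p_w|\le C\int_0^sD. \tag{2.8}$$

In Case I this estimate is immediate. Consequently, for a constant $C_0$,

$$|\Xi_u-\Xi_w|(s)+|T_u-T_w|(s)\le C_0\Big(\int_0^sD+\sum_iD(\sigma_i(s))\Big). \tag{2.9}$$

Preimages of null sets under the $\sigma_i$ are null. The Radon–Nikodym theorem therefore defines a positive operator $P$ on $L^1[0,m]$ by

$$\int_0^m(P\phi)\psi\,ds=\sum_i\int_0^m\phi\,(\psi\circ\sigma_i)\,ds$$

for bounded measurable $\psi$ vanishing on $s<0$. We define $W$ by

$$W(s)=1+2\ell C_0\Big((PW)(s)+\int_s^mW\Big).$$

To solve this equation, note that $\sigma_i(s)\le s-a$, where $a=\tau_*$ in Case I and $a=1$ in Case II. So $PW$ on $[s,m]$ depends only on $W$ on $[s+a,m]$. Working backwards over intervals of length $a$, we solve at each stage a linear Volterra equation with a positive constant kernel and an integrable free term that is at least $1$. Its solution is integrable and at least $1$. In Case II, $(PW)(s)$ equals $W(s+1)$ or $0$, so $W$ is bounded.

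Multiplying (2.9) by $W$ and integrating gives

$$\|\Xi_u-\Xi_w\|+\|T_u-T_w\|\le C_0\int_0^mD(s)\Big((PW)(s)+\int_s^mW\Big)ds\le\frac{\|u-w\|}{2\ell}. \tag{2.10}$$

This proves (2.6). In Case I no regularity in $t$ is needed here, since $T_u=T_w$.

For $t=T_u(s)\le b$ we have

$$|x_w(t)-x_u(t)|\le M|T_u(s)-T_w(s)|+|X_w(s)-X_u(s)|.$$

Also $|T_w(b_u)-T_w(b_w)|=|T_w(b_u)-T_u(b_u)|$. Hence

$$\|x_u-x_w\|_\infty+|b_u-b_w|\le C\max e, \tag{2.11}$$

and the first part of (2.7) follows from (2.8).

By (2.4), the integral terms of the two costs differ by at most

$$C\Big(|b_u-b_w|+\int_0^m|p_u-p_w|+\int_0^m|L_u-L_w|\Big).$$

The last integral tends to zero with $\|u-w\|$, uniformly in $x_0,u,w$, by (2.10), (A2) and (2.5). Under (A4) it is at most $C\|u-w\|$. The endpoint terms are compared by the uniform continuity of $\varphi$ on bounded sets, or by its Lipschitz property under (A4). $\square$

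Because $W$ is integrable, a uniformly bounded sequence that tends to zero in measure also tends to zero in $\|\cdot\|$.

**Lemma 2.3.** *There are numbers $\varepsilon_N\to0$, equal to $C/N$ under (A4), such that for every $x_0\in X_0$ and every step function $u$,*

$$\|\operatorname{haus}(F_u,F_u^N)\|+|J[x_u]-J_N[x_u]|\le\varepsilon_N .$$

**Proof.** In Case II put $B_N=\emptyset$. For $s\in[s_j,s_{j+1})\setminus B_N$, the delayed times $T_u(\sigma_i(s))$ and $T_u(\sigma_i(s_j))$ lie in one cell. In particular the jump at $0$ does not separate them. Thus the position blocks of $\Xi_u(s)-\xi_j$ have norm at most $Mh_N$.

The $i$th velocity block of this difference vanishes if $\sigma_i(s)\ge0$. Otherwise it equals $(\dot c-\dot c^N)(T_u(\sigma_i(s)))$, where $\dot c^N$ is formed by the cell means of $\dot c$. Averaging is a contraction in $L^1$, so approximation by continuous functions shows that $\dot c^N-\dot c\to0$ in $L^1$, uniformly over meshes of step at most $h_N$. By (A3), the compositions tend to zero in measure.

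Since $|B_N|\to0$, the differences $\Xi_u(s)-\xi_j$ tend to zero in measure, uniformly in $x_0$ and $u$. Replacing the time argument $T_u(s)$ by $t_j$ changes $F$ and $f$ by at most $\mu(T_u(s),2h_N)$. The claim follows from (A1), (A2), (2.4) and (2.5).

Under (A4), the velocity error has integral at most $\operatorname{Var}(\dot c)/N$, the maps $F$ and $f$ are Lipschitzian, and $W$ is bounded. This gives $\varepsilon_N=C/N$. $\square$

**Lemma 2.4.** *(a) For every $u\in\mathcal U$ there is a solution $w$ with $\|w-u\|\le2\|\rho_u\|$. If $\rho_u=0$ a.e. on $[0,s']$, then $w=u$ a.e. there.*

*(b) For every step function $u$ there is a discrete solution $w$ with $\|w-u\|\le2\|\rho_u\|+2\varepsilon_N$.*

**Proof.** (a) Put $u^0=u$. Let $u^{k+1}(s)$ be a measurable selection of the points of $F_{u^k}(s)$ nearest to $u^k(s)$. Then $|u^1-u^0|=\rho_u$, and for $k\ge1$,

$$|u^{k+1}-u^k|\le\operatorname{haus}(F_{u^k},F_{u^{k-1}}).$$

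By (2.6), $\|u^{k+1}-u^k\|\le2^{-k}\|\rho_u\|$. So $u^k$ converges to some $w\in\mathcal U$ satisfying the stated bound. It is a solution, because

$$\|\rho_w\|\le\|w-u^{k+1}\|+\tfrac12\|u^k-w\|\to0.$$

The map $F_u$ on $[0,s']$ depends only on $u$ on $[0,s']$. Hence if $\rho_u=0$ there, every iterate equals $u$ there.

(b) Define the values of $w$ recursively. The node $t_j$ and the vector $\xi_j$ of $w$ are determined by the earlier values. Take as the next value a point of $F(\xi_j,t_j)$ nearest to $u(s_j)$. Then $w$ is a discrete solution, and

$$|w-u|\le\rho_u+\operatorname{haus}(F_u,F_w)+\operatorname{haus}(F_w,F_w^N).$$

Therefore $\|w-u\|\le\|\rho_u\|+\frac12\|w-u\|+\varepsilon_N$. $\square$

By part (a) with $s'=b_u$, every trajectory is $x_u$ for some solution $u$.

We need one more elementary fact. Suppose that $\alpha_N,\alpha$ are Lipschitzian on a compact interval, that their derivatives have a common positive lower bound, and that $\alpha_N\to\alpha$ uniformly. Then

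$$\phi\circ\alpha_N\to\phi\circ\alpha\ \text{ in }L^1\qquad\text{for every }\phi\in L^\infty(\mathbb R). \tag{2.12}$$

This is clear for continuous $\phi$. It follows in general by local $L^1$ approximation, since the composition operators are uniformly bounded in $L^1$.

**Proof of Theorem 2.1.** (a) Write $x=x_u$ with $u$ a solution. Let $u^N$ be the step function formed by the cell means of $u$. It takes values in $K$, and $\|u^N-u\|\to0$. By (2.6),

$$\|\rho_{u^N}\|\le\tfrac32\|u^N-u\|.$$

Lemma 2.4(b) gives discrete solutions $w^N$ with $\|w^N-u\|\to0$. For $z^N=x_{w^N}$, uniform convergence and convergence of the costs follow from Lemmas 2.2 and 2.3.

Extend $\dot x_u$ by zero beyond $T_u(m)$. For any $w\in\mathcal U$, the substitution $t=T_w(s)$ gives

$$\int_0^b|\dot x_w-\dot x_u|\,dt\le C\int_0^{b_w}\big(|w-u|+|\dot x_u\circ T_u-\dot x_u\circ T_w|\big)\,ds. \tag{2.13}$$

For $w=w^N$ the right side tends to zero, by (2.7) and (2.12). The velocities are bounded, so they also converge in $L^2$.

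(b) Write $z=x_u$ with $u$ a discrete solution. Lemma 2.3 gives $\|\rho_u\|\le\varepsilon_N$. Lemma 2.4(a) then gives a solution $w$ with $\|w-u\|\le2\varepsilon_N$. Thus (2.1) holds for $x=x_w$ with

$$\gamma_N=C\varepsilon_N+\omega(2\varepsilon_N)+1/N.$$

Under (A4) this is at most $C/N$.

(c) Write $x=x_u$ with $u$ a solution. Cell means cannot give a uniform estimate, because $u$ may oscillate within the cells. Instead we sample $u$, at the same points in every unit interval.

We use the following theorem of Bárány and Grinberg [1]. *If each of the subsets $C_0,C_1,\dots$ of the unit ball of $\mathbb R^q$ contains $0$ in its convex hull, then there are $c_j\in C_j$ with $|c_0+\dots+c_k|\le2q$ for all $k$.*

Fix a representative of $u$ and a representative of $\dot c$ of bounded variation, and define $p_u$ everywhere by (2.2). Let $E$ be the set of $\zeta\in[0,1)$ such that $u(\zeta+k)\in F_u(\zeta+k)$ for $k=0,\dots,m-1$. It has full measure. The function

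$$G(\zeta)=\big((p_u,\ p_uu,\ p_uL_u)(\zeta+k)\big)_{k=0}^{m-1}\in\mathbb R^{m(n+2)}$$

is bounded by $C$. Its mean $G_j$ over $[s_j,s_{j+1})$, $0\le j<N$, lies in the convex hull of $G(E\cap[s_j,s_{j+1}))$. The quoted theorem therefore gives points $\zeta_j\in E\cap[s_j,s_{j+1})$ for which all partial sums of $G(\zeta_j)-G_j$ are bounded by $C$.

Put $\pi(s)=k+\zeta_j$ for $s\in k+[s_j,s_{j+1})$, where $0\le k<m$ and $0\le j<N$. Then $|\pi(s)-s|\le1/N$, and $\pi(s-1)=\pi(s)-1$ for $s\ge1$. Summing over at most $m$ unit intervals and one incomplete cell, we get

$$\max_{0\le s\le m}\Big|\int_0^s(\phi\circ\pi-\phi)\Big|\le\frac CN\qquad\text{for }\phi=p_u,\ p_uu,\ p_uL_u. \tag{2.14}$$

Consider the step function $\hat u=u\circ\pi$. Let $e^*(s)$ be the maximum of $|T_{\hat u}-T_u|+|X_{\hat u}-X_u|$ on $[0,s]$. In the products (2.2) for $p_{\hat u}(s)$ and $p_u(\pi(s))$, the velocity arguments coincide. Hence

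$$|p_{\hat u}(s)-p_u(\pi(s))|\le C\big(e^*(s)+1/N\big). \tag{2.15}$$

Integrating the equations for $T$ and $X$ and using (2.14), we find $e^*(s)\le C/N+C\int_0^se^*$. So $e^*\le C/N$.

The delayed velocities in $\Xi_{\hat u}(s)$ and $\Xi_u(\pi(s))$ coincide for $s\ge1$. For $s<1$ they are two values of $\dot c$ in one cell, and the norm of their difference has integral at most $\operatorname{Var}(\dot c)/N$. The position blocks differ by at most $C/N$, since $s-1$ and $\pi(s)-1$ lie on the same side of $0$. Thus

$$\int_0^m\big(|\Xi_{\hat u}-\Xi_u\circ\pi|+|T_{\hat u}-T_u\circ\pi|\big)\,ds\le C/N.$$

Since $\hat u(s)\in F_u(\pi(s))$, it follows that

$$\|\rho_{\hat u}\|\le C/N,\qquad \int_0^m|L_{\hat u}-L_u\circ\pi|\,ds\le C/N.$$

Together with (2.4), (2.11), (2.14) and (2.15), this gives

$$\|x_{\hat u}-x\|_\infty+|J[x_{\hat u}]-J[x]|\le C/N.$$

Lemma 2.4(b) provides a discrete solution $w$ with $\|w-\hat u\|\le C/N$. By Lemmas 2.2 and 2.3, $z=x_w$ satisfies (2.1) with $\gamma_N=C/N$.

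Finally, suppose that $\dot x$ has finite variation $R$. Choose the representative of $u$ at the outset to have variation $R$ on $[0,b_u]$. Then

$$\int_0^{b_u}|\hat u-u|\,ds\le(R+2M)/N.$$

We also have $\max|T_w-T_u|\le C/N$ and $|b_w-b_u|\le C/N$. For $s\le\min\{b_u,b_w\}$, the second term under the integral in (2.13) is bounded by the variation of $\dot x$ on

$$[T_u(s)-C/N,\ T_u(s)+C/N]\cap[0,b].$$

By Fubini's theorem its integral over these $s$ is at most $CR/N$. The remaining $s$ contribute at most $C/N$. The last assertion now follows from (2.13). $\square$

## 3. Discrete optimization problems

Fix $\delta\in(0,\infty]$. Let $\bar x$ be feasible for $(P)$ and optimal among the feasible trajectories with $\|x-\bar x\|_\infty\le\delta$. For an arc $x$ put

$$\nu(x)=\max\big\{\operatorname{dist}((x(0),x(b)),\Omega),\ \|x-\bar x\|_\infty-\delta\big\},$$

$$\Delta(x)=|x(0)-\bar x(0)|^2+\int_0^b|\dot x-\dot{\bar x}|^2\,dt.$$

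Note that

$$|\nu(x)-\nu(z)|\le\|x-z\|_\infty\quad\text{whenever }x(0)=z(0). \tag{3.1}$$

Given a weight $\lambda>0$ and a tolerance $\eta_N\ge0$, problem $(P_N^\lambda)$ is to

$$\text{minimize } J_N[z]+\lambda\Delta(z)\quad\text{over the discrete trajectories with }\nu(z)\le\eta_N. \tag{3.2}$$

The penalty, with $\lambda=1$, is the one used in [7,15]. A sequence $\bar x^N$ of feasible points is called *asymptotically optimal* if the cost of $\bar x^N$ in (3.2) exceeds the infimum by $o(1)$. Every sequence of optimal solutions has this property.

For $\eta\ge0$, let $V(\eta)$ be the infimum of $J$ over the trajectories with $\nu\le\eta$. Let $V_N(\eta)$ be the infimum of $J_N$ over the discrete trajectories with $\nu\le\eta$. For $\delta=\infty$ these definitions do not involve $\bar x$. The function $V$ is bounded and nonincreasing, so $V(0+)=\lim_{\eta\downarrow0}V(\eta)$ exists and is at most $V(0)=J[\bar x]$.

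**Definition 3.1.** Problem $(P)$ is *value stable* at $\bar x$ if $V(0+)=J[\bar x]$. It is *calm* at $\bar x$ if $J[\bar x]-V(\eta)=O(\eta)$ as $\eta\downarrow0$.

These are the usual notions of perturbation theory, and neither perturbs or convexifies the dynamics. Both hold if $\Omega=\mathbb R^{2n}$ and $\bar x$ is optimal globally or in a tube of radius greater than $\delta$. Indeed, $V$ is then constant near $0$.

We now compare with [15]. With $f$ bounded on bounded sets, the problem there falls under Case I with $X_0=\{\bar x(0)\}$, after two harmless modifications.

First, the hypotheses in [15] hold only on a neighbourhood of $\bar x$. Choose $\delta<\delta'$ so that it contains the tube of radius $\delta'$, and project each position argument of the data onto the corresponding ball of this tube. Second, the method of steps bounds all continuous and discrete velocities a priori. Project the delayed velocity in the neutral term onto a ball containing them.

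The modified data satisfy (A1)–(A3), and nothing changes for trajectories or discrete trajectories with $\nu\le\delta'-\delta$. The relaxed problem $(R)$ of [15] amounts to minimizing $J$ with $F_0$ replaced by $\operatorname{co}F_0$. Relaxation stability means that $\inf(R)=\inf(P)$.

**Proposition 3.2.** *In the setting of [15], with $f$ convex in the velocities, relaxation stability implies value stability at every optimal solution. The converse is false.*

**Proof.** Take trajectories $x^k$ with $\nu(x^k)\to0$ and $J[x^k]\to V(0+)$. A subsequence converges uniformly, with velocities converging weakly in $L^2$, to an arc $x$ satisfying (1.3). The neutral term is linear, so Mazur's theorem shows that $x$ solves the convexified inclusion. Convexity of $f$ gives $J[x]\le V(0+)$. Hence

$$\inf(R)\le V(0+)\le\inf(P),$$

which proves the implication.

For the converse, take $\dot x\in\{-1,1\}$, $x(0)=0$ and $J=\int_0^b\dot x^2\,dt$, with a free right endpoint. Then $V\equiv b$, whereas $\inf(R)=0$. $\square$

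## 4. Convergence of optimal values and solutions

We can now prove the main result. For ordinary inclusions, the related equivalence between convergence of values and relaxation stability is known; see [8, Section 6.1].

**Theorem 4.1.** *Assume (A1)–(A3), use the meshes of Section 1, and let $\bar x$ be as in Section 3. There is a sequence $\eta_N^0\to0$ such that, whenever $\eta_N\ge\eta_N^0$ and $\eta_N\to0$, the problems $(P_N^\lambda)$ are feasible and*

$$\lim_{N\to\infty}V_N(\eta_N)=V(0+). \tag{4.1}$$

*For any such $\eta_N$, the following are equivalent.*

*(i) Problem $(P)$ is value stable at $\bar x$.*

*(ii) For every $\lambda>0$ and every asymptotically optimal sequence $\bar x^N$ of $(P_N^\lambda)$, we have $\bar x^N\to\bar x$ uniformly and $\dot{\bar x}^N\to\dot{\bar x}$ in $L^2[0,b]$.*

**Proof.** Apply Theorem 2.1(a) to $\bar x$. It gives discrete trajectories $z^N$ with

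$$\nu(z^N)\to0,\qquad\Delta(z^N)\to0,\qquad J_N[z^N]\to J[\bar x]. \tag{4.2}$$

Next choose trajectories $x^k$ with $\nu(x^k)\le1/k$ and $J[x^k]\le V(0+)+1/k$. By Theorem 2.1(a), there are $N_1<N_2<\cdots$ such that, for every $N\ge N_k$, some discrete trajectory has $\nu\le2/k$ and $J_N\le V(0+)+2/k$. Let $y^N$ be such a discrete trajectory for $N_k\le N<N_{k+1}$, and put $y^N=z^N$ for $N<N_1$. Then

$$\nu(y^N)\to0,\qquad\limsup_{N\to\infty} J_N[y^N]\le V(0+). \tag{4.3}$$

Set $\eta_N^0=\max\{\nu(z^N),\nu(y^N)\}$. Both $z^N$ and $y^N$ are then feasible for $(P_N^\lambda)$.

By Theorem 2.1(b) and (3.1),

$$V_N(\eta_N)\ge V(\eta_N+\gamma_N)-\gamma_N.$$

Together with (4.3), this proves (4.1).

Assume (i), and let $\bar x^N$ be asymptotically optimal. Comparison with $z^N$ gives

$$\lambda\Delta(\bar x^N)\le J_N[z^N]+\lambda\Delta(z^N)-V_N(\eta_N)+o(1). \tag{4.4}$$

By (4.1) and (4.2), the right side tends to $J[\bar x]-V(0+)=0$. Since $\|\bar x^N-\bar x\|_\infty\le(1+\sqrt b)\,\Delta(\bar x^N)^{1/2}$, statement (ii) follows.

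Now suppose that (i) fails. The functional $\Delta$ is bounded on arcs by some $\Delta_0$, so we can choose $\lambda>0$ with $V(0+)+\lambda\Delta_0<J[\bar x]$. Let $\bar x^N$ be asymptotically optimal for this weight. Comparison with $y^N$ gives

$$\limsup_{N\to\infty} J_N[\bar x^N]<J[\bar x]. \tag{4.5}$$

If (ii) held, we would have $\xi_{\bar x^N}\to\xi_{\bar x}$ in measure. In Case I this follows from the condition on null sets in (A3). In Case II, the functions $\alpha_N(t)=\theta(\bar x^N(t),t)$ converge uniformly to $\theta(\bar x(t),t)$ and have derivatives at least $\kappa$. Hence $(\bar x^N-\bar x)\circ\alpha_N$ and $(\dot{\bar x}^N-\dot{\bar x})\circ\alpha_N$ tend to zero in $L^1$, and it remains to apply (2.12) to $\bar x$ and $\dot{\bar x}$.

By (A2) we would then have $J[\bar x^N]\to J[\bar x]$. Lemma 2.3 would give $J_N[\bar x^N]\to J[\bar x]$, contrary to (4.5). So (ii) fails. $\square$

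In [15] the tube constraint is imposed at the nodes, in the form $|x_j-\bar x(t_j)|\le\delta$. The implication (i)$\Rightarrow$(ii) holds for this form too. Indeed, $z^N$ satisfies it for large $N$, and it implies $\|z-\bar x\|_\infty\le\delta+2Mh_N$, so the same comparison applies. In view of Proposition 3.2, we recover [15, Theorem 4.1] for the scheme (1.4) and tolerances $\eta_N\ge\eta_N^0$.

Under (A4) the tolerance can be specified and the convergence quantified.

**Theorem 4.2.** *Assume (A1)–(A4) and use the mesh (1.6). There is a constant $C$ such that, for all $N$ and all $\eta\ge0$,*

$$V(\eta+C/N)\le V_N(\eta)+C/N,\qquad V_N(\eta+C/N)\le V(\eta)+C/N. \tag{4.6}$$

*If $(P)$ is calm at $\bar x$ and $\eta_N=C/N$, then*

$$V_N(\eta_N)=J[\bar x]+O(1/N). \tag{4.7}$$

*If in addition $\dot{\bar x}$ has bounded variation, $\lambda>0$ is fixed, and $\bar x^N$ is feasible for $(P_N^\lambda)$ and optimal to within $O(1/N)$, then*

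$$\|\bar x^N-\bar x\|_\infty+\|\dot{\bar x}^N-\dot{\bar x}\|_{L^2[0,b]}=O(N^{-1/2}). \tag{4.8}$$

**Proof.** The inequalities (4.6) follow from Theorem 2.1(b), (c) and (3.1). They give

$$V(2C/N)-C/N\le V_N(C/N)\le J[\bar x]+C/N,$$

so calmness yields (4.7).

For (4.8), apply Theorem 2.1(c) to $\bar x$. The resulting $z^N$ is feasible, and both $J_N[z^N]-J[\bar x]$ and $\Delta(z^N)$ are $O(1/N)$. Inequality (4.4), with $O(1/N)$ in place of $o(1)$, now gives $\Delta(\bar x^N)=O(1/N)$. $\square$

Neither exponent can be improved. Take $b=\tau=1$ and $\varphi=0$. For $F=\{0\}$ and $f=t$, the error in (4.7) is $1/(2N)$. For $F=[-1,1]$, $f=0$ and $\dot{\bar x}(t)=\operatorname{sign}(t-1/3)$, every step function on the mesh is at $L^2$-distance at least a constant times $N^{-1/2}$ from $\dot{\bar x}$ when $3\nmid N$.

We close with two examples on the role of the meshes and of (A3). In both, $c=0$, $X_0=\{0\}$, $\Omega=\mathbb R^{2n}$ and $\delta=\infty$, so value stability holds.

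**Example 4.3** (uniform meshes can fail for a linear problem). Let $n=1$, $b=3/2$, $F=[-1,1]$, and $\theta(t)=2t-2$ on $[0,b]$. Put

$$J[x]=\int_0^{3/2}\dot x(2t-2)\,dt-\frac12\int_0^1\dot x(t)\,dt.$$

The assumptions of Case I hold. Every trajectory has cost $0$, so $\bar x=0$ is optimal.

On the uniform mesh of step $h=1/(2N)$, the delayed argument meets only the even nodes. Therefore

$$J_N=\frac h2\sum_{k=0}^{2N-1}(-1)^kv_k.$$

The discrete optimal value is $-1/2$ for every $N$. For any $\lambda>0$, the solution of $(P_N^\lambda)$ has

$$v_k=(-1)^{k+1}\min\{1,1/(4\lambda)\}\qquad(0\le k<2N).$$

Its velocities do not converge to $0$ in $L^2$.

**Example 4.4** (with a second delay, every mesh can fail). On $[0,2]$ consider

$$\dot y(t)\in[0,1/4],\qquad \dot x(t)=\dot y(t-1)-\dot y\big(t-1-\psi(x(t))\big). \tag{4.9}$$

Here $\psi$ is smooth, $|\psi|\le1/2$, $|\psi'|\le1$, $\psi''$ is bounded, and $\psi(x)=x$ for $|x|\le1/4$. After the delayed velocities are projected onto $[0,1/4]$, assumption (A1) holds with $K=[-1/4,1/4]\times[0,1/4]$. All requirements of Case II hold for each delay, except that there are two delays.

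Divide $(0,1)$ into consecutive intervals $I_0,I_1,\dots$, closed on the left and running from right to left, with

$$|I_0|=\tfrac1{36},\qquad |I_{k+1}|=\tfrac54|I_k|\ \ (k\text{ even}),\qquad |I_{k+1}|=\tfrac34|I_k|\ \ (k\text{ odd}).$$

These lengths sum to $1$. Let $\bar u=1/4$ on the odd intervals and $\bar u=0$ elsewhere on $\mathbb R$. Let $\alpha$ be the increasing continuous function on $[0,1]$ that maps each $I_k$ affinely onto $I_{k+1}$. Then

$$\alpha'=1-\bar u+\bar u\circ\alpha\quad\text{a.e.}$$

Consequently

$$\dot{\bar y}=\bar u,\qquad \bar x=0\ \text{on }[0,1],\qquad \bar x(1+t)=t-\alpha(t)\quad(0\le t\le1)$$

defines a trajectory of (4.9), with $\bar x(2)=1/36$. It minimizes the cost $|x(2)-1/36|$, whose optimal value is $0$.

In the Euler scheme, on any mesh, $x_j=0$ makes the two delayed arguments equal, so $x_{j+1}=0$. Every discrete trajectory therefore has $x\equiv0$ and cost $1/36$. Thus the conclusions of Theorems 2.1(a) and 4.1 both fail, and the restriction to one delay in Case II cannot be dropped.

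Nor can Lipschitz continuity in $t$ be weakened to (A2) in Case II. Replace (4.9) by

$$\dot y(t)=\bar u(t),\qquad \dot x(t)=\bar u(t-1)-\dot y\big(t-1-\psi(x(t))\big).$$

This system has one delay, is continuous in $t$ off a countable set, and still has the trajectory $(\bar x,\bar y)$. On the mesh (1.6), induction gives $t_j=j/N$ and $x_j=0$ for all $j\ge0$.
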